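# Information Networks with Unbounded Reach: Near-Quartic Convergence Above Cost Two, and a Trichotomy for Irrevocable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis and Mousavifar proved that edge dynamics in their bidirected network model converge in $O(n^6)$ expected rounds. We ask how far this bound can be improved when reach is unbounded and the speaking and listening costs are fixed positive constants. If both costs exceed 2, we show that the worst-case expected time lies between $\Omega(n^4/\log^3 n)$ and $O(n^4)$. The lower bound is a network in which nearly $n^2$ links break one at a time, in a wave that sweeps back and forth between speakers and listeners.

Such a wave can reverse in both directions only if both costs exceed 2. For *irrevocable* dynamics, in which no agent restores an edge she has deleted, this leads to a complete classification. The exponent of the convergence time is 2 if both costs are at most 1, it is 4 if both exceed 2, and it is 3 otherwise. The first two cases also hold for the original dynamics. In the remaining case we only place their exponent between 3 and 4.

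## 1. Introduction

A connection in a social network is valuable partly because of the connections behind it. When one is dropped, another may stop being worth its cost, and the effect can spread. Celis and Mousavifar [5] gave a model in which one can ask how long this goes on. It has three parameters:

1. the cost $c_s$ of *speaking* to another agent,
2. the cost $c_\ell$ of *listening* to another agent, and
3. the length $k$ of the longest path that still gives utility.

For $c_s,c_\ell>0$ they show that random single-edge updates reach a stable network in $O(n^6)$ expected rounds [5, Theorem 15]. They give no lower bound.

We study unbounded reach, $k=\infty$, as in the classical model of Bala and Goyal [1]. Here one might expect cascades to be short. A speaker's loss is felt by agents upstream of her, and a cascade that keeps moving upstream ends after $O(n)$ steps, even in a network with cycles. The same is true of listeners and downstream cascades. We show that a cascade can nevertheless last for nearly $n^2$ steps by repeatedly changing direction. Whether it can do so depends on the costs.

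The table gives our bounds on the worst-case expected number of rounds, for $k=\infty$ and fixed positive costs. The irrevocable dynamics are the edge dynamics with the added rule that a deleted edge is never restored.

| Costs | Edge dynamics | Irrevocable dynamics |
|---|---|---|
| both greater than 2 | $\Omega(n^4/\log^3 n)$ and $O(n^4)$ | $\Omega(n^4/\log^3 n)$ and $O(n^4)$ |
| both at most 1 | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ |
| all other pairs | $\Omega(n^3)$ and $O(n^4)$ | $\Omega(n^3)$ and $O(n^3\log n)$ |

In particular, the exponent 6 in [5, Theorem 15] can be lowered to 4 and no further.

The main difficulty is to keep nearly $n^2$ links waiting for their turn. A waiting link must be its owner's only route to some agent, and must lose this role at exactly the right moment. In Section 3 we achieve this by letting the route that justifies a link change over time, according to a binary schedule. In Section 4 we deduce the lower bound and prove the upper bounds.

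We leave open the exponent of the edge dynamics in the last row of the table. The translation of our construction into a network, and two short arguments, appear in the appendix.

## 2. The Model & Key Definitions

### 2.1 Preliminaries and Notation

There are $n$ agents. For each ordered pair $u\ne v$, agent $u$ may hold the speaking edge $s_{uv}$ and agent $v$ may hold the listening edge $\ell_{vu}$. We call these two potential edges the *link* $uv$. A link is *complete*, *half* or *absent* when two, one or none of its edges are present.

Let $H$ be the digraph of complete links. An agent's utility is the number of other agents she reaches in $H$, plus the number who reach her. From this she pays $c_s$ for each of her speaking edges and $c_\ell$ for each of her listening edges. This is the model of [5] with $k=\infty$. Throughout, $c_s,c_\ell>0$ are fixed, and implicit constants may depend on them.

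**Definition 1 (Values).** For $uv\in H$, the *speaking value* $\sigma_H(uv)$ is the number of agents that $u$ reaches in $H$ but not in $H-uv$. The *listening value* $\lambda_H(uv)$ is the number of agents that reach $v$ in $H$ but not in $H-uv$.

### 2.2 Dynamics

An edge is *removable* or *addable* if deleting or adding it strictly benefits its owner. This gives three rules.

- In a complete link $uv$, the speaking edge is removable exactly when $\sigma_H(uv)<c_s$, and the listening edge exactly when $\lambda_H(uv)<c_\ell$.
- In a half link $uv$, the remaining edge is always removable. The missing edge is addable exactly when the corresponding value in $H+uv$ exceeds its cost.
- In an absent link, neither edge is addable.

A network is *stable* if no edge is addable or removable. Equivalently, it has no half link and no removable edge.

**Definition 2 (Edge and Irrevocable Dynamics).** Each round selects one of the $N=2n(n-1)$ potential edges, uniformly and independently. In the *edge dynamics* [5], it is deleted if removable and added if addable. The *irrevocable dynamics* are the same, except that an edge that has been deleted is never added again.

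We divide the rounds into *epochs*. An epoch ends as soon as every potential edge has been selected during it. By the coupon collector bound, its expected length is $O(n^2\log n)$.

### 2.3 How Deletions Propagate

The next lemma is the source of the constant 2. Reversing all links exchanges speakers and listeners, so its mirror image also holds.

**Lemma 3.** *Let $uv$ and $xy$ be distinct links of $H$ with $\sigma_{H-uv}(xy)<\sigma_H(xy)$. Then $x\ne u$, and $x$ reaches $u$ in $H$ but not in $H-xy$. Moreover, $\lambda_H(uv)\ge2$.*

*Proof.* Some agent $z$ is counted by $\sigma_H(xy)$ but not by $\sigma_{H-uv}(xy)$. Then $x$ reaches $z$ in $H$, but in neither $H-xy$ nor $H-uv$. So a simple path $Q$ from $x$ to $z$ uses both links. It leaves $x$ only once, so $x\neq u$.

If $x$ reached $u$ in $H-xy$, or reached $v$ in $H-uv$, she could continue along $Q$ to $z$. Both are therefore impossible. Finally, $u$ does not reach $v$ in $H-uv$, since otherwise $x$ would. Thus $\lambda_H(uv)$ counts both $x$ and $u$. ∎

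Consequently, if $c_\ell\le2$, a deletion by a listener never lowers a speaking value. If $c_s\le 2$, a deletion by a speaker never lowers a listening value.

## 3. A Long Cascade

We first build the cascade in a simpler setting, where only paths of length two matter.

### 3.1 Schemes

A digraph is *layered* if each vertex has an integer layer and each arc goes from one layer to the next.

**Definition 4 (Scheme).** A *scheme* is a layered digraph $D$ together with:

- a *type*, S or L, for each arc;
- a *quota* $q(e)\in\{1,2\}$ for each arc $e$;
- a set of *marked* pairs $(x,z)$, with $z$ two layers after $x$.

Let $D'$ be a subset of the arcs. The *score* in $D'$ of an S-arc $xu\in D'$ is the number of marked pairs $(x,z)$ whose only path in $D'$ is $xuz$. The score of an L-arc $uz\in D'$ is the number of marked pairs $(x,z)$ whose only path in $D'$ is $xuz$.

S-arcs will be broken by their speakers and L-arcs by their listeners. Accordingly, the *deciding edge* of an arc is its speaking edge for type S and its listening edge for type L. The following lemma is proved in Appendix A.

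**Lemma 5.** *Let $c_s,c_\ell>2$. For every scheme $D$ with $m$ vertices, there are $O(m)$ agents, including these vertices, and a set $P$ of links disjoint from $D$, with the following property. For every $D'\subseteq D$, in $H=P\cup D'$:*

1. *the deciding edge of each $e\in D'$ has value $\lceil c\rceil-q(e)+\operatorname{score}_{D'}(e)$, where $c$ is the cost of that edge;*
2. *no other edge of a complete link is removable.*

Thus a deciding edge is removable exactly when its arc's score is below its quota. For a numbered list of arcs $e_1,\dots,e_M$, write $D_s=\{e_s,\dots,e_M\}$.

**Theorem 6.** *For every integer $T\ge2$ there is a scheme with $O(T\log^3T)$ vertices and $M=\Omega(T^2\log^3T)$ arcs $e_1,\dots,e_M$. The list is divided into $T$ consecutive phases of at least $T$ arcs each, and for every $s\le M$:*

1. *every arc after $e_s$ has score at least its quota in $D_s$;*
2. *if $g$ is $e_s$, or is an earlier arc from the same or the preceding phase, then $g$ has score below its quota in $D_s\cup\{g\}$.*

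Part 1 makes the later arcs wait. Part 2 makes $e_s$ break, and ensures that recently broken arcs are not worth restoring.

### 3.2 The Construction

Let $B=\lfloor\log_2T\rfloor+1$ and $W=2T+1$. Choose a prime $p$ with $16B^2W<p\le32B^2W$. For $1\le i\le T$, let $\nu(i)$ be the exponent of 2 in $i$, and put
$$h(i)=B+\nu(i)<2B .$$

**Vertices and arcs.** The vertices are the pairs $(r,x)$ with $-2B\le r\le 2B+1$ and $x\in\mathbb Z_p$. The layer of $(r,x)$ is $r$. An arc of *level* $r$, *phase* $i$ and *tag* $a\in\{0,1,2,3\}$ goes from $(r,x)$ to $(r+1,x+\delta)$, where
$$\delta=\begin{cases} i+W\,(4\nu(i)+a) & \text{if $r$ is even},\\ i+4BW\,(4\nu(i)+a)&\text{if $r$ is odd}.\end{cases}\tag{1}$$
Here $\delta<p$, and $\delta$ determines $i$ and $a$, so these arcs are distinct. Tags 0 and 2 have type L, and tags 1 and 3 have type S. Writing $h=h(i)$, phase $i$ consists of

- all its L-arcs at levels $-h,\dots,h+1$, and
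- all its S-arcs at levels $-h-1,\dots,h$.

**The order.** Phases are listed in increasing order. Within a phase, we list arcs by moving a token that starts at $(0,0)$. A *lap* with tag $a\in\{0,2\}$ uses L-arcs of tag $a$ and S-arcs of tag $a+1$, as follows.

1. Move forward along L-arcs at levels $0,\dots,h$.
2. List the L-arc of level $h+1$ that leaves the token, without moving.
3. Move backward along S-arcs at levels $h,h-1,\dots,-h$.
4. List the S-arc of level $-h-1$ that enters the token, without moving.
5. Move forward along L-arcs at levels $-h,\dots,-1$.

The arcs of steps 2 and 4 are called *turns*. They are exactly the arcs whose successor has the other type. Turns have quota 2, and all other arcs have quota 1.

Let $\alpha$ and $\beta$ count the even and odd integers in $[-h,h]$. By (1), a lap returns the token to layer 0, shifted by $-W(\alpha+4B\beta)$. Since $1\le\alpha,\beta\le2B$, this shift is nonzero modulo $p$.

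A lap with tag 0 followed by a lap with tag 2 uses each (level, tag) combination of the phase once. It shifts the token by twice the amount above, which is again nonzero. Repeating this double lap $p$ times therefore lists every arc of the phase exactly once, and returns the token to $(0,0)$.

**The marked pairs.** Say that $f$ *adjoins* $e$ if either $e$ has type S and $f$ starts at the head of $e$, or $e$ has type L and $f$ ends at the tail of $e$. In both cases the two arcs form a path. By inspection of a lap, every arc adjoins its successor in the list, including across phases.

Let $f$ be an arc of phase $j$ that is listed before $e$. We call $(f,e)$ a *support* if:

- **(S1)** $f$ adjoins $e$;
- **(S2)** $f$ has the same type as $e$, or immediately precedes $e$;
- **(S3)** their path is the only path between its ends that uses arcs of phases at least $j-1$.

We mark the pair of ends of every support, and no other pair.

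### 3.3 The Cascade Is Forced

The arithmetic in (1) is used through the following lemma.

**Lemma 7.** *Let two arcs of phases $i$ and $j$ form a path, in either order, with $t\le j\le i$. Suppose that*
$$i-t<2^{\max(\nu(i),\nu(j))+1}.\tag{2}$$
*Then this is the only path between its ends that uses arcs of phases at least $t$. Condition (2) holds whenever $0\le t<i$ and $\max(\nu(i),\nu(j))$ is at least the maximum of $\nu$ on the interval $(t,i]$.*

*Proof.* One arc has an even level and the other has an odd level. So the total shift along the path is
$$(i+j)+W\kappa+4BW\kappa',$$
where $\kappa,\kappa'\in[0,4B)$ are the values of $4\nu+a$ on the even and the odd arc. Since $i+j<W$, this number is less than $p$, and it determines $i+j$, $\kappa$ and $\kappa'$.

Any other path with the same ends therefore has, in the corresponding positions, the same tags and phases $i+d$ and $j-d$. Here $d\ne0$, $\nu(i+d)=\nu(i)$ and $\nu(j-d)=\nu(j)$. The last two equalities make $d$ divisible by both $2^{\nu(i)+1}$ and $2^{\nu(j)+1}$. By (2), $|d|>i-t$, so one of the two phases is less than $t$.

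For the last claim, let $\mu$ be the maximum of $\nu$ on $(t,i]$. This interval contains no multiple of $2^{\mu+1}$, so $i-t<2^{\mu+1}$. ∎

*Proof of Theorem 6.* There are $(4B+2)p=O(T\log^3T)$ vertices. Phase $i$ has $8(h(i)+1)p\ge8Bp$ arcs, which gives the stated bounds on $M$ and on the phases. Fix $s$, and let $t$ be the phase of $e_s$.

**Part 1.** Let $e$ be an arc after $e_s$, and let $i\ge t$ be its phase. A support $(f,e)$ with $f\in D_s$ adds 1 to the score of $e$, provided that its path is unique among phases at least $t$. Different such supports give different marked pairs. We distinguish three cases.

*Case A: $e$ is the first arc of its phase.* Then $i>t$, and $e$ is an L-arc of level 0 with quota 1.

If $i=t+1$, let $f$ be the predecessor of $e$, which lies in $D_s$. By Lemma 7 applied to $(i-2,i]$, their path is unique among phases at least $i-2$.

If $i>t+1$, let $j$ maximize $\nu$ on $(t,i)$. Let $f$ be an L-arc of phase $j$ and level $-1$ that enters the tail of $e$. By Lemma 7, their path is unique among phases at least $t$, and $t\le j-1$.

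Either way, $(f,e)$ is a support and contributes to the score of $e$.

*Case B: $e$ is not first, and either $i=t$ or $i$ maximizes $\nu$ on $(t,i]$.* By Lemma 7, every path of two arcs of phase $i$ is unique among phases at least $\min(t,i-1)$. The predecessor of $e$ lies in $D_s$ and in phase $i$, so it contributes 1.

If $e$ is a turn, its successor $e'$ also lies in phase $i$, and $(e,e')$ is a support. Since $e$ and $e'$ have different types, $e$ is the first arc of this path when it has type S and the second when it has type L. So this pair also counts for $e$, and the score is at least 2.

*Case C: $e$ is not first, and some $j\in(t,i)$ maximizes $\nu$ on $(t,i]$, with $\nu(j)>\nu(i)$.* Then $h(j)\ge h(i)+1$. If $e$ is an S-arc of level $r$, phase $j$ contains all its S-arcs of level $r+1$. If $e$ is an L-arc of level $r$, phase $j$ contains all its L-arcs of level $r-1$.

Hence two arcs of phase $j$ have the type of $e$ and adjoin it, one for each tag. Both lie in $D_s$. By Lemma 7, both paths are unique among phases at least $t$, and $t\le j-1$. So the score is at least 2.

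**Part 2.** Put $D'=D_s\cup\{g\}$. Suppose that a marked pair contributes to the score of $g$ in $D'$, and let $(f,e)$ be a support that marks it. We claim that the unique path of this pair in $D'$ is the path of the support.

- If $f\in D_s$, then also $e\in D_s$. The support's path is present in $D'$, so it is the unique one.
- If $f\notin D_s$, then $f$ has phase at most $t$, while all arcs of $D'$ have phase at least $t-1$. The claim follows from (S3).

Thus $f$ and $e$ both lie in $D'$, and $g$ is one of them. As $g$ is the earliest arc of $D'$, we have $g=f$.

By (S1), this path counts for $f$ only if $f$ and $e$ have different types. By (S2), $e$ is then the successor of $g$, so $g$ is a turn. Hence a turn has score at most 1, and any other $g$ has score 0. ∎

## 4. Convergence of Dynamics

We begin with an upper bound that holds for all costs.

**Proposition 8.** *For all $c_s,c_\ell>0$, both dynamics reach a stable network in at most $6n^4$ expected rounds.*

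*Proof.* Let $\Phi$ be three times the number of complete links plus twice the number of half links. Consider the expected change of $\Phi$ in one round.

A half link becomes absent with probability $1/N$ and complete with probability at most $1/N$, so it contributes at most $(-2+1)/N$. A complete link contributes at most 0, and at most $-1/N$ if it has a removable edge. Absent links do not change.

So $\Phi$ falls by at least $1/N$ in expectation until the network is stable. Since $0\le\Phi\le3n(n-1)$, optional stopping bounds the expected time by $3n(n-1)N$. ∎

### 4.1 The Expensive Setting ($c_s,c_\ell>2$)

**Theorem 9.** *Let $k=\infty$ and fix $c_s,c_\ell>2$. For all large $n$, there is a network on $n$ agents from which both dynamics take $\Omega(n^4/\log^3n)$ rounds to converge, with probability $1-o(1)$ and hence in expectation.*

*Proof.* Apply Theorem 6 and Lemma 5 with $T=\lfloor\varepsilon n/\log^3n\rfloor$. For a small constant $\varepsilon>0$ this uses at most $n$ agents, and we leave the others isolated. We have $M=\Omega(n^2/\log^3n)$. Initially the links of $P\cup D$ are complete and all other links are absent.

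Call a network *regular at stage $s$* if:

- its complete links are exactly $P\cup D_s$, and
- each half link is an earlier arc, from the phase of $e_s$ or the preceding phase, that lacks its deciding edge.

The initial network is regular at stage 1. Consider any regular network. By Lemma 5 and Theorem 6, the only removable edge of a complete link is the deciding edge of $e_s$. By part 2 of Theorem 6, the missing edge of a half link would have value at most $\lceil c\rceil-1<c$, so it is not addable.

The only possible moves are therefore to advance the stage, or to delete the remaining edge of a half link. In particular, the two dynamics coincide while the network is regular.

Regularity can fail before all $M$ stages are finished only if some half link survives an entire phase. This takes at least $T$ advances. In each round, the deletion of a given half link and an advance are equally likely, each having probability $1/N$. So this failure has probability at most $M2^{-T}$.

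By a Chernoff bound, the probability of making $M$ advances from regular networks within $MN/2$ rounds is at most $e^{-M/6}$. Thus, with probability $1-o(1)$, the network is still unstable after $\lfloor MN/2\rfloor=\Omega(n^4/\log^3n)$ rounds. ∎

### 4.2 The Setting with a Cheap Side ($\min(c_s,c_\ell)\le2$)

The cascade above changes direction twice per lap. When one cost is at most 2, Lemma 3 forbids one of these two changes. The following theorem shows that deletions alone then cannot sustain a long cascade in any network.

**Theorem 10.** *Let $k=\infty$ and $\min(c_s,c_\ell)\le2$. In either dynamics, if no edge is added during $6n+1$ consecutive epochs, then the network is stable at their end. Consequently, the irrevocable dynamics converge in $O(n^3\log n)$ expected rounds.*

*Proof.* By symmetry, assume $c_\ell\le2$. During these epochs $H$ only shrinks. A *break* is the deletion of an edge of a complete link.

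Consider a break. If the deleted edge has been removable since the start of these epochs, the break occurs in the first epoch. Otherwise, consider the last move that made this edge removable. That move is a break that lowered its value, and we call it the *parent*.

An edge that stays removable is deleted when it is next selected. So a break occurs in the same epoch as its parent or in the next one. A break in epoch $m$ therefore ends a chain of at least $m$ breaks, each the parent of the next.

A listener who breaks a link has listening value at most 1. By Lemma 3, her break is not the parent of a speaker's break. So a chain consists of speakers' breaks followed by listeners' breaks. By Lemma 11 below and its mirror image, each part has length at most $3n$.

It follows that no break occurs in epoch $6n+1$. Every edge is selected in that epoch, so no complete link has a removable edge, and all half links disappear. The network is then stable.

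In the irrevocable dynamics, an addition can only complete a link that has been half since the start. No such link survives the first epoch. Hence $6n+2$ epochs suffice, and their expected total length is $O(n^3\log n)$. ∎

**Lemma 11.** *While no edges are added, a chain of speakers' breaks, each the parent of the next, has length at most $3n$.*

*Proof.* Let the speakers be $x_1,x_2,\dots$, acting at times $t_1<t_2<\cdots$. By Lemma 3, $x_{i+1}\ne x_i$, and $x_{i+1}$ reaches $x_i$ just before $t_i$ but not just after $t_{i+1}$.

Call an index $i$ *repeated* if $x_i=x_j$ for some $j>i$. At most $n$ indices are not repeated.

Suppose that $i$ is repeated. Since $H$ only shrinks, just before $t_i$ there is a walk through $x_j,x_{j-1},\dots,x_{i+1},x_i$. So $x_i$ and $x_{i+1}$ lie in one strongly connected component just before $t_i$, but not just after $t_{i+1}$. The number of components therefore increases at some time in $[t_i,t_{i+1}]$.

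There are at most $n-1$ times at which it increases, and each lies in at most two of these intervals. Hence at most $2(n-1)$ indices are repeated. ∎

The remaining entries of the table are given by the next two propositions, which are proved in Appendix B.

**Proposition 12.** *If $k=\infty$ and $\max(c_s,c_\ell)>1$, both dynamics take $\Omega(n^3)$ expected rounds from a directed path of complete links.*

**Proposition 13.** *If $k=\infty$ and $c_s,c_\ell\le1$, the worst-case expected time of both dynamics is $\Theta(n^2\log n)$.*

## 5. Discussion & Future Work

For unbounded reach and costs above 2, we have determined the convergence time of the bidirected edge dynamics up to a factor of $O(\log^3n)$. We do not know whether any logarithmic loss is necessary.

For the irrevocable dynamics, the exponent jumps from 3 to 4 exactly when the smaller cost passes 2. We have not proved this for the edge dynamics. There, an agent may restore an edge before its partner is deleted. Doing so can lower both speaking and listening values, which Lemma 3 does not cover. Theorem 10 shows that this is the only possible obstacle: if one cost is at most 2, a run that has not converged must add an edge in every $6n+1$ consecutive epochs.

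Lastly, our results require both costs to be positive. The conjecture of [5] that the directed dynamics ($c_\ell=0$, $k=\infty$) converge quickly is not addressed here.

## 6. Other Related Work

The closest work is [5], and we know of no other published bounds for its bidirected dynamics. Bala and Goyal [1] introduced the one-way flow model, in which links need no consent. Derks, Kuipers, Tennekes and Thuijsman [6] prove almost sure convergence in that model when agents add, delete or replace single links. Kawald and Lenzner [9] study convergence and cycling in undirected network creation games.

Our construction is closer in spirit to work on the running time of graph bootstrap percolation, where edges are added one at a time by a local rule. Bollobás, Przykucki, Riordan and Sahasrabudhe [4] gave lower bounds using chains of gadgets. Balogh, Kronenberg, Pokrovskiy and Szabó [2] obtained quadratic and nearly quadratic chains using arithmetic constructions, and Fabian, Morris and Szabó [8] developed chains built from dilations modulo a prime. We borrow from this work the idea of packing a long chain into few vertices by using translates. Our process differs in that every waiting link needs a positive reason to stay, at all times.

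Dense graphs with many unique short paths go back to Ruzsa and Szemerédi [10]. Requiring uniqueness only with respect to an order also appears in the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari [3]. Choosing the element of an interval with the largest power of 2 is a standard device, familiar from conflict-free coloring [7].

## Appendix A. From Schemes to Networks

*Proof of Lemma 5.* Let $C=\lceil\max(c_s,c_\ell)\rceil$. We extend $D$ to a larger layered digraph whose nodes are *light* or *heavy*. A light node is a single agent. A heavy node is a directed cycle of $C+1$ agents, and all outside links attach to one of these agents, its *port*.

**Light nodes.** The vertices of $D$ are light. For each such vertex $u$, add light nodes $u^+_1,\dots,u^+_C$ in the next layer, with arcs $uu_j^+$. Also add light nodes $u^-_1,\dots,u^-_C$ in the previous layer, with arcs $u_j^-u$. These new arcs have no type. Mark additional pairs as follows:

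- for each S-arc $xu$, mark $(x,u_j^+)$ for $1\le j\le\lceil c_s\rceil-q(xu)-1$;
- for each L-arc $uz$, mark $(u_j^-,z)$ for $1\le j\le\lceil c_\ell\rceil-q(uz)-1$.

Both upper limits are nonnegative because the costs exceed 2. The new arcs create no new path between vertices of $D$. We call an arc between two light nodes a *light arc*.

**Heavy nodes.** For each light node $x$, add heavy nodes $a_x,f_x,m_x^+$ in the next layer and $b_x,m_x^-$ in the previous layer. Then add heavy nodes $g_r^+$ and $g_r^-$ to each nonempty layer $r$. The nodes $m^+_x$ and $g^+_r$ are *senders*, and the nodes $m^-_x$ and $g^-_r$ are *receivers*. Add the following arcs.

1. For each light $x$, the arcs from $x$ to $a_x,f_x,m_x^+$, and from $b_x,m_x^-$ to $x$.
2. An arc from $f_x$ to each light $z$ two layers after $x$ for which $(x,z)$ is unmarked.
3. An arc from each sender to each heavy node of the next layer. We omit $m_x^+a_u$ when $xu$ is a light arc that is not of type S.
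4. An arc from each heavy node to each receiver of the next layer. We omit $b_um_z^-$ when $uz$ is a light arc that is not of type L.

Let $P$ consist of all links that are not arcs of $D$, including those inside heavy nodes. There are $O(m)$ agents. Fix $D'\subseteq D$ and let $H=P\cup D'$. Since the digraph of nodes is layered, every arc is the only path between its ends.

**Links inside a heavy node.** Each is the only link leaving its tail, unless the tail is the port. In that case it is the only entrance to the other $C$ agents. So its speaking value is at least $C$. Symmetrically, its listening value is at least $C$.

**Speaking values of arcs not of type S.** If the head is heavy, the value is at least $C+1$. So consider an arc $yu$ with $u$ light. We claim that $y,u,a_u$ is the only path from $y$ to $a_u$, which again gives value at least $C+1$.

The other in-neighbors of $a_u$ are senders. A sender is entered only from senders or, in the case of $m_x^+$, from $x$. If $y$ is heavy, it is $b_u$, $m_u^-$ or some $f_x$, so it has no arc to a sender. If $y$ is light, it leads only to the sender $m_y^+$, and $m_y^+a_u$ was omitted. This proves the claim.

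**Listening values of arcs not of type L.** If the tail is heavy, the value is at least $C+1$. So consider an arc $uy$ with $u$ light. We claim that $b_u,u,y$ is the only path from $b_u$ to $y$.

The other out-neighbors of $b_u$ are receivers. A receiver leads only to receivers or, in the case of $m_z^-$, to $z$. If $y$ is heavy, it is $a_u$, $f_u$ or $m_u^+$, so no receiver leads to it. If $y$ is light, the only receiver leading to it is $m_y^-$, and $b_um_y^-$ was omitted. This proves the claim, and completes part 2 of the lemma.

**The speaking value of an S-arc $xu$.** Let $x$ lie in layer $r$. We determine what $x$ loses when $xu$ is deleted. In layer $r+1$, she loses only $u$.

In layer $r+2$, she can lose only out-neighbors of $u$. She still reaches the heavy ones through $m_x^+$. She still reaches a light $z$ through $f_x$ if $(x,z)$ is unmarked. If $(x,z)$ is marked, then none of $a_x,f_x,m_x^+$ leads to $z$. In that case $z$ is lost exactly when $xuz$ is the only path of light arcs from $x$ to $z$.

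In layer $r+3$, she still reaches every heavy node through $m_x^+$ and $g_{r+2}^+$, and every light node $z$ through $m_x^+$ and $b_z$. So she loses nothing in this layer, and hence nothing in any later layer. Altogether,
$$\sigma_H(xu)=1+\bigl(\lceil c_s\rceil-q(xu)-1\bigr)+\operatorname{score}_{D'}(xu).$$

**The listening value of an L-arc $uz$.** Let $z$ lie in layer $r$. In layer $r-1$, she loses only $u$.

In layer $r-2$, the heavy in-neighbors of $u$ still reach $z$ through $m_z^-$. As above, a light $x$ is lost exactly when $(x,z)$ is marked and $xuz$ is its only path of light arcs.

In layer $r-3$, every heavy node still reaches $z$ through $g_{r-2}^-$ and $m_z^-$, and every light node $w$ does so through $a_w$ and $m_z^-$. So nothing is lost in this layer or in any earlier one, and
$$\lambda_H(uz)=1+\bigl(\lceil c_\ell\rceil-q(uz)-1\bigr)+\operatorname{score}_{D'}(uz).$$
This proves part 1. ∎

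## Appendix B. Other Proofs

*Proof of Proposition 12.* Let $C=\lceil\max(c_s,c_\ell)\rceil$. All complete links remain within the initial path. As long as there is one, the last has speaking value 1 and the first has listening value 1, so the network is not stable.

We track a segment of complete links, initially the whole path. A link with at least $C$ links of the segment on each side has no removable edge. So when a link of the segment breaks, it has fewer than $C$ such links on some side. Discard the link and that side.

Each such step shortens the segment by at most $C$, and it occurs with probability at most $4C/N$ per round. At least $(n-1)/C$ steps are needed. The expected time is therefore at least $(n-1)N/(4C^2)=\Omega(n^3)$. ∎

*Proof of Proposition 13.* Since both costs are at most 1, a complete link $uv$ has a removable edge exactly when it is *redundant*, meaning that $u$ reaches $v$ without it. In that case both of its edges are removable. So reachability never decreases, and a link that has been broken is never completed again.

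Hence there are no additions after the first epoch. A link that is complete at the end of the second epoch was not redundant when it was selected during that epoch, and it never becomes redundant later. The third epoch removes all half links. The expected time is thus $O(n^2\log n)$.

For the lower bound, start with all speaking edges and no listening edges. Each of the $n(n-1)$ links stays half until one of its edges is selected. By the coupon collector bound, this takes $\Omega(n^2\log n)$ expected rounds. ∎
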